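\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

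\title{Tail limits of Markov random fields beyond block graphs:\\ which conditional independence relations survive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which tail dependence structures a Markov random field on a given connected graph can have. Fix a family of node sets that is closed under taking subsets. Require the rescaled conditional law of the field given any of these sets to converge weakly to the matching conditional law of its exponent measure. Among exponent measures with a positive continuous density and continuous marginal densities, the limits that occur are exactly the extremal graphical models on an enlarged graph, in which two nodes are joined unless a set from the family separates them. On a $(k+1)$-connected graph, convergence given any $k$ variables therefore leaves such a limit unrestricted. The fields that show this have densities which may vanish.

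For conditioning on a single node, we construct fields with positive smooth densities and unit-Fr\'echet margins that attain an arbitrary exponent measure on any $2$-connected graph. Moreover, the results of Asenova and Segers for fields with clique-wise H\"usler--Reiss limits fail on every connected graph that is not a block graph. For larger conditioning sets, positivity is a real restriction: on a cycle, a positive continuous density and convergence given the edges force the limit to inherit the graph.
\end{abstract}

{\small\textbf{\textit{Keywords ---}} Markov random field; extremal graphical model; block graph; exponent measure; conditional independence; H\"usler--Reiss distribution; secret sharing}

\section{Introduction}

A graphical model describes a random vector through local interactions along the edges of a graph. When the interest is in extremes, it is tempting to use the same graph for the joint tail. The tail is a weak limit, however, and conditional independence can be lost in weak limits \citep[pp.~38--39]{lauritzen1996}. Some regularity is needed to carry the graph over. In this paper we ask how much.

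For block graphs, little is needed. \citet{asenova2023} assume that the rescaled law of each clique converges when one of its variables is fixed at a high level. If these limits put no mass at zero, they deduce that the whole field has a tail limit, made of products of increments that are independent between blocks. Clique-wise H\"usler--Reiss limits then yield an extremal graphical model on the original graph, in the sense of \citet{engelke2020}. This extends results for Markov chains \citep{smith1992,perfekt1994} and Markov trees \citep{segers2020}. In their conclusion, Asenova and Segers ask what a graph must satisfy for the product structure to appear, and what takes its place on other graphs.

Later work has provided sufficient conditions. \citet{casey2023} obtain tail limits on decomposable graphs that inherit the graph. As for Markov chains of higher order \citep{yun1998}, this involves conditioning on several variables at once. On any graph, the Markov property passes to the limit if the densities converge \citep{hitz2016} or, more generally, under convergence in total variation \citep{lauritzen2024}. Extremal graphical models can be defined on arbitrary graphs \citep{engelke2025,hentschel2025}, but their derivation as limits of Markov fields is much less developed, as the survey by \citet{engelke2024} points out. The propagation results of \citet{papastathopoulos2026} for geometric extremes again concern block graphs. We are not aware of an earlier description of all possible limits on a general graph.

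Our main result, Theorem~\ref{thm:main}, gives such a description for exponent measures with positive continuous joint and marginal densities. Suppose that the conditional law of the field given $X_S$ converges to that of the exponent measure for every $S$ in a family $\F$ that is closed under taking subsets. If $S\in\F$ separates the graph, the resulting conditional independence relation clearly survives. We prove that there is no other constraint: every such exponent measure obeying these relations is the limit of such a field. On a square lattice with periodic boundary, for instance, convergence given any three variables says nothing about the dependence structure of the limit. When $\F$ consists of the complete sets, the graph is always inherited if and only if it is decomposable.

The fields in Theorem~\ref{thm:main} have Lebesgue densities with zeroes. Section~\ref{sec:pos} is about positive densities. For conditioning on one node, Theorem~\ref{thm:smooth} shows that on a $2$-connected graph every exponent measure, singular or not, is attained by a field with a positive smooth density and unit-Fr\'echet margins. This answers both questions of Asenova and Segers under their type of assumption. For limits without mass on the boundary of the orthant, the product structure between blocks is the only structure there is (Corollary~\ref{cor:blocks}). On every connected graph other than a block graph, clique-wise H\"usler--Reiss limits do not even imply that a tail limit exists (Corollary~\ref{cor:hr}). Proposition~\ref{prop:rigid} shows that the zeroes in Theorem~\ref{thm:main} cannot be removed in general. It also gives a sufficient condition for inheritance on cycles and some other non-decomposable graphs.

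Several ingredients come from elsewhere. A Markov chain that stores information in the parity of its integer part appears in \citet[Section~7]{segers2007}. There the stored information destroys the convergence of the transition kernel, whereas we must keep it from affecting any of the prescribed conditional laws. To do so we use the secret sharing scheme of \citet{ito1987}, with one share withheld from each forbidden coalition. The role of connectivity is familiar from private computation in incomplete networks \citep{blaser2006,beimel2007,narayanan2018}. The smooth construction uses Riesz products \citep[Chapter~V]{zygmund1959} with one deliberate resonance. In the proof of Proposition~\ref{prop:rigid}, a node shows different values to two groups of neighbours, a device borrowed from impossibility proofs for distributed consensus \citep{fischer1986}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the characterization, Section~\ref{sec:pos} treats positive densities, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendices~\ref{app:main} and~\ref{app:pos}.

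\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphs and Markov random fields}

Throughout, $\G=(V,E)$ is a finite, connected, undirected graph with $d=|V|\ge2$ nodes, and edges are unordered pairs. We write $A\setminus v$ for $A\setminus\{v\}$. A set $S\subset V$ \emph{separates} two nodes $i,j\notin S$ if they lie in different components of the graph $\G-S$ obtained by deleting $S$. The graph is \emph{$(k+1)$-connected} if $d\ge k+2$ and no set of at most $k$ nodes separates two nodes. A \emph{cut node} is a single node that separates two others.

A set of nodes is \emph{complete} if its members are pairwise adjacent, and a \emph{clique} is a maximal complete set. A \emph{block} is a maximal connected subgraph without a cut node of its own. It is either a single edge or $2$-connected. A \emph{block graph} is a graph whose blocks are complete. A graph is \emph{decomposable} if it has no chordless cycle of length four or more.

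A random vector $X=(X_v,v\in V)$ is a \emph{Markov random field} on $\G$ if, for every $S$, the sub-vectors on the components of $\G-S$ are conditionally independent given $X_S$. All fields in our statements are non-negative. We call a density or mass function \emph{pairwise} if it is a product of factors, each depending on one node or on two adjacent nodes. A vector with a pairwise density is a Markov random field \citep[Proposition~3.8]{lauritzen1996}.

\subsection{Exponent measures and extremal graphical models}

An \emph{exponent measure} is a Borel measure $\mu$ on $[0,\infty)^V\setminus\{0\}$ with $\mu(t\,\cdot\,)=t^{-1}\mu$ for $t>0$ and $\mu(x_v>1)=1$ for $v\in V$. We say that $X$ is \emph{attracted} to $\mu$ if $t\E[h(X/t)]\to\int h\,\diff\mu$ as $t\to\infty$ for all bounded continuous $h$ that vanish near the origin. Equivalently, $X$ is in the max-domain of attraction of the associated max-stable law, with norming constants $n$ \citep[Chapter~5]{resnick1987}.

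By the spectral representation, $\mu=\int_0^\infty\P(rW\in\cdot\,)\,r^{-2}\,\diff r$ for a bounded non-negative random vector $W$ with $\E[W_v]=1$ for all $v$. For $u\in V$, let $\mu^u$ be the law of $x_{V\setminus u}/x_u$ under the restriction of $\mu$ to $\{x_u>1\}$. Then
\begin{equation}
\label{eq:spectral}
\int h\,\diff\mu^u=\E\bigl[W_u\,h(W_{V\setminus u}/W_u);\,W_u>0\bigr].
\end{equation}
By \citet[Corollary~1 and Theorem~2]{segers2020}, $X$ is attracted to $\mu$ as soon as
\begin{equation}
\label{eq:onenode}
t\P(X_u>t)\to1\quad\text{and}\quad
\law\bigl(X_{V\setminus u}/t\mid X_u=t\bigr)\dto\mu^u,
\qquad t\to\infty,\ u\in V.
\end{equation}

Suppose that $\mu$ is concentrated on $(0,\infty)^V$ and has a positive continuous density $\lambda$, so that $\lambda(tx)=t^{-d-1}\lambda(x)$. Then $\mu$ is an \emph{extremal graphical model} on a connected graph with node set $V$ if, for all non-adjacent $i\ne j$, there are functions $\lambda'$ and $\lambda''$ with
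\begin{equation}
\label{eq:pairwise}
\lambda(x)=\lambda'(x_{V\setminus i})\,\lambda''(x_{V\setminus j}),\qquad x\in(0,\infty)^V;
\end{equation}
see \citet[Proposition~1]{engelke2020}.

The H\"usler--Reiss exponent measures are indexed by the symmetric, strictly conditionally negative definite matrices $\Delta=(\delta_{ij}^2)$ with zero diagonal. Margins correspond to sub-matrices, and $\mu(x_i>1,x_j>1)=2-2\Phi(\delta_{ij})$, with $\Phi$ the standard normal distribution function. The family can also be indexed by precision matrices $\Theta$, which are the positive semi-definite matrices whose kernel consists of the constant vectors. Relation~\eqref{eq:pairwise} then means $\Theta_{ij}=0$ \citep{hentschel2025}.

\section{Tails of Markov random fields on connected graphs}
\label{sec:main}

\subsection{Set-up}

\begin{assum}
\label{ass:density}
The exponent measure $\mu$ is concentrated on $(0,\infty)^V$ and has a positive continuous density $\lambda$. For every non-empty $S\subsetneq V$, the marginal density $\lambda_S(x_S)=\int\lambda(x)\,\diff x_{V\setminus S}$ is finite and continuous.
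\end{assum}

All H\"usler--Reiss measures qualify. We write $\lambda(\,\cdot\mid x_S)$ for the probability measure with density $\lambda(x_S,\cdot\,)/\lambda_S(x_S)$. By Scheff\'e's lemma, it is continuous in $x_S$ in total variation.

\begin{definition}[Regularity]
\label{def:regular}
Let $\varnothing\ne S\subsetneq V$. Under Assumption~\ref{ass:density}, a random vector $X$ is \emph{$S$-regular} for $\mu$ if some version of its conditional law given $X_S$ satisfies
\begin{equation}
\label{eq:regular}
\law\bigl(X_{V\setminus S}/t\mid X_S=t\,x_S(t)\bigr)\dto\lambda(\,\cdot\mid x_S)
\end{equation}
whenever $t\to\infty$ and $x_S(t)\to x_S\in(0,\infty)^S$. For $S=\varnothing$ and $S=V$ nothing is required.
\end{definition}

For $S=\{u\}$ this is the second condition in \eqref{eq:onenode}. The convergence concerns the entire field. It is thus a stronger requirement than clique-wise convergence, and examples that meet it are harder to build.

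\begin{definition}[Closure]
Let $\F$ be a non-empty family of subsets of $V$ that is closed under taking subsets. The graph $\G^\F$ has node set $V$, and two distinct nodes are adjacent in it unless some $S\in\F$ separates them in $\G$.
\end{definition}

Every edge of $\G$ is an edge of $\G^\F$. When $\F$ consists of all sets up to a given size, $\G^\F$ is known in the study of treewidth as an improved graph \citep{bodlaender2003}.

\subsection{Main result}

\begin{thm}
\label{thm:main}
Let $\G$ be connected, let $\F$ be a non-empty family of node sets that is closed under taking subsets, and let $\mu$ satisfy Assumption~\ref{ass:density}. The following are equivalent.
\begin{enumerate}
\item[(a)] Some Markov random field on $\G$ is attracted to $\mu$ and is $S$-regular for $\mu$ for every $S\in\F$.
\item[(b)] The measure $\mu$ is an extremal graphical model on $\G^\F$.
\end{enumerate}
In that case, the field in (a) can be chosen to have a pairwise Lebesgue density.
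\end{thm}

The substance is that (b) implies (a). We discretize $\lambda$ and give each node a finite label, which is stored in the position of $X_v$ inside a short interval. The labels carry the interactions along the edges of $\G$, yet the labels on a set $S\in\F$ reveal nothing further about the magnitudes of the other variables. Rescaling erases the labels and leaves the interactions.

\begin{example}
Consider the cycle $1,2,3,4$ and two binary variables $Y_1,Y_3$. Nodes $2$ and $4$ hold binary labels $L_2$ and $L_4$. For $v\in\{1,3\}$, node $v$ holds a binary label $L_v$ only if $Y_v=1$, and it then contributes the factor $2\cdot\ind\{L_v=L_2\}\,\ind\{L_v=L_4\}$ to the mass function. This mass function is pairwise. Summing out the labels gives
\[
\P(Y_1=y_1,Y_3=y_3)\propto2^{y_1y_3},
\]
an interaction between non-adjacent nodes. Still, $L_2$ is a fair bit independent of $(Y_1,Y_3)$, and $L_1$ is either absent or equal to $L_2$. So the labels on the edge $\{1,2\}$ add nothing to what $Y_1$ says about $Y_3$, and likewise for the other edges. The labels on the separator $\{2,4\}$ are informative, since $L_2\ne L_4$ implies $Y_1=Y_3=0$.
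\hfill$\diamondsuit$
\end{example}

\begin{rmk}
For the field we construct, the version in \eqref{eq:regular} is the usual ratio of densities at every point where the marginal density of $X_S$ is positive. If $\mu$ is not an extremal graphical model on $\G$, then the laws of $X/t$ given $X_u>t$, for $u\in V$, converge weakly but cannot all converge in total variation, by \citet[Theorem~1]{lauritzen2024}.
\end{rmk}

\subsection{Special cases: small sets and complete sets}

Call $\mu$ \emph{attainable} if it satisfies Assumption~\ref{ass:density} and condition (a) of Theorem~\ref{thm:main}.

\begin{cor}
\label{cor:cases}
Let $\G$ and $\F$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Every attainable measure is an extremal graphical model on $\G$ if and only if every two non-adjacent nodes are separated by a member of $\F$.
\item[(ii)] Let $\F$ consist of the sets of at most $k$ nodes. Then $\G^\F$ arises from $\G$ by joining all pairs that are linked by $k+1$ internally disjoint paths. If $\G$ is $(k+1)$-connected, every measure satisfying Assumption~\ref{ass:density} is attainable.
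\item[(iii)] Let $\F$ consist of the complete sets of $\G$. Then every attainable measure is an extremal graphical model on $\G$ if and only if $\G$ is decomposable.
\end{enumerate}
\end{cor}

\begin{proof}
The separation condition in (i) says that $\G^\F=\G$, so it is sufficient. If it fails, consider the H\"usler--Reiss measure whose precision matrix is the Laplacian of $\G^\F$. It is attainable and is not an extremal graphical model on $\G$. Part (ii) follows from Menger's theorem.

For (iii), a minimal separator of two nodes in a decomposable graph is complete \citep[Proposition~2.5]{lauritzen1996}. Conversely, take two non-adjacent nodes on a chordless cycle. A set that separates them meets the interiors of both arcs between them, so it is not complete.
\end{proof}

\begin{example}
The $n\times n$ square lattice with periodic boundary, $n\ge4$, is $4$-connected and has $2d$ edges. If $\F$ consists of the sets of at most three nodes, all $d(d-1)/2$ parameters of a H\"usler--Reiss limit are free. With sets of at most four nodes we have $\G^\F=\G$, since the neighbours of a node separate it from the rest. Exactly $2d$ parameters then remain.
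\hfill$\diamondsuit$
\end{example}

\section{Fields with positive densities}
\label{sec:pos}

For a field with a positive continuous density $f$ on $(0,\infty)^V$, the conditional law given $X_S=x_S$ will always be the one with density proportional to $f(x_S,\cdot\,)$. No choice of version is involved.

\subsection{Conditioning on one node}

The next result allows the tail to drift between two targets. For $t\ge1$, let $\alpha(t)\in[0,1]$ be the distance from $\sqrt{\ln t}$ to the nearest even integer.

\begin{thm}
\label{thm:smooth}
Let $\G$ be $2$-connected or a single edge, and let $\mu_0,\mu_1$ be arbitrary exponent measures. There is a Markov random field $X$ on $\G$ with unit-Fr\'echet margins and a positive, infinitely differentiable, pairwise density such that, for every $u\in V$,
\[
\law\bigl(X_{V\setminus u}/t_n\mid X_u=t_n\bigr)\dto(1-\alpha)\mu_0^u+\alpha\mu_1^u
\]
whenever $t_n\to\infty$ and $\alpha(t_n)\to\alpha$. In particular, if $\mu_0=\mu_1=\mu$, then $X$ satisfies \eqref{eq:onenode} and is attracted to $\mu$.
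\end{thm}

The mechanism is visible on the four-cycle. On the logarithmic scale, take the edge factors $1+\theta_v\cos(N(x_{v+1}-x_v))$, with indices modulo four. As $N\to\infty$, their product averages to $1+\theta_1\theta_2\theta_3\theta_4/8$, even if one coordinate is held fixed. If the amplitude $\theta_v$ depends on $x_v$, this is an interaction of all four variables.

To pass to a general connected graph, choose for each block $B$ a density $f_B$ as in Theorem~\ref{thm:smooth} and put
\begin{equation}
\label{eq:glue}
f(x)=\prod_Bf_B(x_B)\Big/\prod_{v\in V}\bigl(x_v^{-2}e^{-1/x_v}\bigr)^{b(v)-1},
\end{equation}
where $b(v)$ is the number of blocks containing $v$. Blocks and cut nodes form a tree, so $f$ is a probability density with margins $f_B$. It is positive, smooth and pairwise.

We recall Theorem~3.5 of \citet{asenova2023} in the form that we need. Let $X$ be a Markov random field on a connected block graph. Suppose that, for each block $B$ and each $s\in B$, the law of $X_{B\setminus s}/t$ given $X_s=t$ converges weakly to a law $\nu_{B,s}$ concentrated on $(0,\infty)^{B\setminus s}$. Then the law of $X_{V\setminus u}/t$ given $X_u=t$ converges weakly to that of
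\begin{equation}
\label{eq:product}
\Bigl(\prod\nolimits_{e\in(u\rightsquigarrow v)}Z_e,\ v\in V\setminus u\Bigr).
\end{equation}
Here $(u\rightsquigarrow v)$ is the shortest path from $u$ to $v$. The vectors $(Z_{sv},v\in B\setminus s)\sim\nu_{B,s}$, with $s$ the node of $B$ nearest to $u$, are independent over the blocks.

Let $\overline\G$ be the block graph obtained by completing every block of $\G$. It equals $\G^\F$ when $\F$ consists of the sets of at most one node.

\begin{cor}
\label{cor:blocks}
Let $\G$ be connected and let $\mu$ be an exponent measure concentrated on $(0,\infty)^V$, with or without a density. Some Markov random field on $\G$ satisfies \eqref{eq:onenode} if and only if every $\mu^u$ is the law of \eqref{eq:product} on $\overline\G$, with $\nu_{B,s}$ the margin of $\mu^s$ on $B\setminus s$. The field can then be chosen with unit-Fr\'echet margins and a positive smooth pairwise density.
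\end{cor}

\begin{proof}
A Markov random field on $\G$ is also one on $\overline\G$, so the result just recalled gives necessity. For sufficiency, apply Theorem~\ref{thm:smooth} to each block, with both targets equal to the margin of $\mu$ on that block. Then apply the recalled result to the field \eqref{eq:glue}.
\end{proof}

\subsection{Cliques with H\"usler--Reiss limits}

A field with unit-Fr\'echet margins has \emph{clique-wise H\"usler--Reiss limits} if each clique vector satisfies \eqref{eq:onenode} for some H\"usler--Reiss measure. On a block graph, such a Markov random field is attracted to a H\"usler--Reiss extremal graphical model on the same graph \citep[Propositions~4.4 and~4.5]{asenova2023}. Neither the attraction nor the inheritance of the graph extends to any other connected graph.

\begin{cor}
\label{cor:hr}
Let $\G$ be connected and not a block graph. There are two Markov random fields on $\G$ with unit-Fr\'echet margins, positive smooth densities and clique-wise H\"usler--Reiss limits such that
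\begin{enumerate}
\item[(i)] the first is attracted to a H\"usler--Reiss measure that is not an extremal graphical model on $\G$;
\item[(ii)] the second is in no max-domain of attraction.
\end{enumerate}
\end{cor}

\begin{proof}
Some block $B$ contains non-adjacent nodes $i$ and $j$. In both cases we use \eqref{eq:glue}, applying Theorem~\ref{thm:smooth} on every other block with two equal H\"usler--Reiss targets.

For (i), let both targets on $B$ be the H\"usler--Reiss measure whose precision matrix is the Laplacian of the complete graph on $B$. By the cited propositions, applied to $\overline\G$, the limit is a H\"usler--Reiss extremal graphical model on $\overline\G$. Its density is the product of the block densities and of univariate factors \citep[Theorem~1]{engelke2020}. Hence \eqref{eq:pairwise} fails for $i$ and $j$.

For (ii), let $\mu_0$ and $\mu_1$ on $B$ have matrices $\Delta$ that differ only in the parameter $\delta_{ij}$. This is possible because strict conditional negative definiteness is an open condition. No clique contains both $i$ and $j$, so the field has clique-wise H\"usler--Reiss limits. Put $t_n=e^{n^2}$. Along $n\equiv k\pmod2$, with $k\in\{0,1\}$, we have $\alpha(rt_n)\to k$ for every $r\ge1$. By dominated convergence,
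\[
t_n\P(X_i>t_n,X_j>t_n)=\int_1^\infty\P\bigl(X_j/X_i>1/r\mid X_i=rt_n\bigr)\,e^{-1/(rt_n)}\,r^{-2}\,\diff r
\]
tends to $\mu_k(x_i>1,x_j>1)$ along that subsequence. The two values differ, so the tail dependence coefficient of $(X_i,X_j)$ does not exist.
\end{proof}

\subsection{Conditioning on several nodes}

In view of Theorem~\ref{thm:smooth}, one might expect that the field in Theorem~\ref{thm:main} can always be given a positive continuous density. This is false.

\begin{prop}
\label{prop:rigid}
Let $\G$ have no triangles, let $\mu$ satisfy Assumption~\ref{ass:density}, and let $X$ be a Markov random field on $\G$ with a positive continuous density and finite marginal densities. Let the neighbours of a node $i$ be split into disjoint sets $N_1$ and $N_2$. If \eqref{eq:regular} holds for $S=\{i\}\cup N_1$ and for $S=\{i\}\cup N_2$, then \eqref{eq:pairwise} holds for every $j\ne i$ that is not adjacent to $i$.

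In particular, $\mu$ is an extremal graphical model on $\G$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\G$ is a cycle of length at least four and \eqref{eq:regular} holds for every edge $S$;
\item[(ii)] all degrees are at most $2k-2$ and \eqref{eq:regular} holds for every non-empty $S\subsetneq V$ with $|S|\le k$.
\end{enumerate}
\end{prop}

The conditioning sets here need not separate anything. On a cycle with conditioning on edges, or on the periodic square lattice with conditioning on at most three nodes, Theorem~\ref{thm:main} allows every limit satisfying Assumption~\ref{ass:density}. For the fields in Proposition~\ref{prop:rigid}, the limit must instead inherit the whole graph.

\section{Conclusion}
\label{sec:concl}

Under Assumption~\ref{ass:density}, the only structure that regularity for a family $\F$ forces on the tail of a Markov random field comes from the separators in $\F$. Conditioning on one node detects the cut nodes and nothing else, even for positive smooth densities. Block graphs are therefore the exact range of validity of the theory of \citet{asenova2023}. Our examples vary on fine scales by design. They show which assumptions a general limit theorem needs, and leave room for positive results on particular parametric families.

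Two cases remain open. For fields with positive continuous densities and conditioning sets of two or more nodes, Proposition~\ref{prop:rigid} gives extra constraints, and we do not know all of them. For graphs with cut nodes, we have not characterized the limits that put mass on the boundary of the orthant.

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}: (a) implies (b)}

Let $S\in\F$ separate $i$ and $j$. It is non-empty because $\G$ is connected. Let $A$ be the component of $i$ in $\G-S$ and put $A'=V\setminus(A\cup S)$. For all values of $X_S$ in a set $D$ of probability one, the conditional law of $(X_A,X_{A'})$ is a product measure.

Fix $x_S\in(0,\infty)^S$. Since $X$ is attracted to $\mu$ and $\lambda>0$, every neighbourhood $O$ of $x_S$ satisfies $\P(X_S/t\in O)>0$ for large $t$. We can thus choose $x_S(t)\to x_S$ with $t\,x_S(t)\in D$. By \eqref{eq:regular}, the measure $\lambda(\,\cdot\mid x_S)$ is a weak limit of product measures, so it is a product measure. By continuity, $\lambda(x_S,x_A,x_{A'})$ is a function of $(x_S,x_A)$ times a function of $(x_S,x_{A'})$. This gives \eqref{eq:pairwise}.
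\qed

\subsection{Proof of Theorem~\ref{thm:main}: (b) implies (a)}

Let $\K$ be the collection of non-empty complete sets of $\G^\F$. The M\"obius inversion behind the Hammersley--Clifford theorem \citep[Theorem~3.9]{lauritzen1996} gives $\ln\lambda(x)=\sum_{K\subseteq V}\Psi_K(x_K)$, where
\[
\Psi_K(x_K)=\sum_{A\subseteq K}(-1)^{|K\setminus A|}\ln\lambda(x_A,1_{V\setminus A}).
\]
Each $\Psi_K$ is continuous. By \eqref{eq:pairwise}, it vanishes if $K$ contains two nodes that are not adjacent in $\G^\F$. After absorbing the constant $\Psi_\varnothing$ into another term, we have $\ln\lambda=\sum_{K\in\K}\Psi_K$.

\paragraph{\mdseries\itshape Step 1: discretization.}
Choose $1\ge\delta_1\ge\delta_2\ge\cdots>0$ such that every $\Psi_K$ varies by at most $1/n$ on each box in $[1,2^{2^dn}]^K$ with sides at most $\delta_n$. For $n\ge1$, split $[2^{n-1},2^n)$ into finitely many half-open intervals of length at most $\delta_n$. We call these intervals \emph{cells} of \emph{level} $n$. Let $T$ be the set of vectors $y=(y_v,v\in V)$ of cells such that
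\[
\lev(y_u)\le2\lev(y_v)\quad\text{whenever $u$ and $v$ are adjacent in $\G$.}
\]
Since $\G$ is connected,
\begin{equation}
\label{eq:levels}
\lev(y_u)\le2^d\lev(y_v),\qquad y\in T,\ u,v\in V.
\end{equation}
Put $T_K=\{y_K:y\in T\}$, and for $a\in T_K$ put $n(a)=\min_{v\in K}\lev(a_v)$. By \eqref{eq:levels}, only finitely many $a\in T_K$ have $n(a)$ below a given bound. Also, $\Psi_K$ varies by at most $1/n(a)$ on the box $\prod_{v\in K}a_v$. Choose a positive rational $\varphi_K(a)$ with $|\ln\varphi_K(a)-\Psi_K|\le2/n(a)$ on that box.

For $x\in[1,\infty)^V$, let $y(x)$ be the vector of cells containing its coordinates. Define
\[
g(x)=\prod_{K\in\K}\varphi_K\bigl(y(x)_K\bigr)\quad\text{if $x\in[1,\infty)^V$ and $y(x)\in T$,}
\]
and $g(x)=0$ otherwise. If $x(t)\to x\in(0,\infty)^V$, the levels of the coordinates of $t\,x(t)$ tend to infinity and have bounded differences. Hence $y(t\,x(t))\in T$ for large $t$. By the homogeneity of $\lambda$, there is a constant $c$ such that
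\begin{equation}
\label{eq:gconv}
t^{d+1}g(t\,\cdot\,)\le c\lambda\quad\text{for all }t>0,\qquad\text{and}\qquad t^{d+1}g\bigl(t\,x(t)\bigr)\to\lambda(x).
\end{equation}
The mass $c_0=\int g$ is positive, and it is finite because $g$ vanishes outside $[1,\infty)^V$. Let $X^\circ$ have density $g/c_0$.

By \eqref{eq:gconv} and dominated convergence, $t\P(X^\circ/t\in\cdot\,)\to\mu/c_0$ in total variation on sets bounded away from the origin. Next let $\varnothing\ne S\subsetneq V$ and $x_S(t)\to x_S\in(0,\infty)^S$. The functions $z\mapsto t^{d+1}g(t\,x_S(t),tz)$ converge pointwise to $\lambda(x_S,\cdot\,)$. They are bounded by the functions $c\lambda(x_S(t),\cdot\,)$, which converge in $L^1$ by Assumption~\ref{ass:density} and Scheff\'e's lemma. So they converge in $L^1$ too, and $X^\circ$ is $S$-regular.

Put $Y=y(X^\circ)$. For each $K$, fix a node $v\in K$. Only finitely many $a\in T_K$ share a given cell $a_v$, so the numbers $\varphi_K(a)$ have a common denominator that depends only on $a_v$. Moving these denominators and the cell lengths into univariate factors $c_v$, we get
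\begin{equation}
\label{eq:pmf}
\P(Y=y)=\prod_{v\in V}c_v(y_v)\prod_{K\in\K}q_K(y_K),\qquad y\in T,
\end{equation}
where the $q_K$ take positive integer values. The mass function vanishes outside $T$, and the indicator of $T$ is pairwise.

\paragraph{\mdseries\itshape Step 2: hidden labels.}
The following lemma is the core of the proof.

\begin{lem}
\label{lem:labels}
There are random labels $L_v$, $v\in V$, with $L_v$ in a finite set determined by $v$ and $Y_v$, such that
\begin{enumerate}
\item[(i)] the mass function of $((Y_v,L_v),v\in V)$ is pairwise on $\G$;
\item[(ii)] for $S\in\F$, the law of $L_S$ given $Y=y$ depends on $y\in T$ only through $y_S$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $K\in\K$ and $a\in T_K$, and write $q=q_K(a)$. We first construct labels that account for the single factor $q^{\ind\{y_K=a\}}$.

\emph{The sets that hold the shares.}
Let $S\in\F$ with $K\not\subseteq S$. Since $K$ is complete in $\G^\F$, the set $K\setminus S$ lies in one component of $\G-S$, which we call $C_S$. We claim that every $v\in K$ lies in $C_S$ or has a neighbour in $C_S$. Only $v\in K\cap S$ needs an argument. Take $j\in K\setminus S$. The set $S\setminus v$ belongs to $\F$, so some path from $v$ to $j$ avoids it. After its first node this path avoids $S$, and hence its second node lies in $C_S$.

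Let $\B$ be the collection of the distinct sets $C_S$. It contains $C_\varnothing=V$. For $C\in\B$ and $v\in K$, fix a node $u(v,C)\in C$ that is equal or adjacent to $v$. Fix also a rooted spanning tree of the subgraph induced by $C$, and let $\operatorname{dep}_C(u)<d$ be the depth of $u\in C$ in it.

Given $y$, call $u\in C$ \emph{active for $C$} if
\[
\lev(y_u)\ge2^{\operatorname{dep}_C(u)-2d}\,n(a).
\]
This condition involves $y_u$ only. Its purpose is to keep the label sets finite. Put $J=\{v\in K:y_v=a_v\}$. For $y\in T$ we have two facts.
\begin{itemize}
\item The parent of a node that is active for $C$ is active for $C$, by the definition of $T$.
\item If $J\ne\varnothing$, then every node of every $C$ is active for $C$, by \eqref{eq:levels}.
\end{itemize}

\emph{The labels.}
Consider the finite groups
\[
M=\Bigl\{m\in(\Z/q\Z)^K:\sum_{v\in K}m_v=0\Bigr\},\qquad
\Omega_J=\Bigl\{(m^C)_{C\in\B}\in M^\B:\sum_{C\in\B}m^C_v=0\text{ for all }v\in J\Bigr\}.
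\]
The sum $\sum_Cm^C$ ranges over all of $M$ as $(m^C)$ ranges over $M^\B$. The projection of $M$ on the coordinates in $J$ has $q^{|J|}$ elements if $J\ne K$, and $q^{|K|-1}$ elements if $J=K$. Therefore
\begin{equation}
\label{eq:count}
|\Omega_J|=|M|^{|\B|}\,q^{-|J|}\,q^{\ind\{y_K=a\}}.
\end{equation}
Given $Y=y$, draw the shares $(m^C)$ uniformly from $\Omega_J$. The label of a node $v$ consists of
\begin{itemize}
\item a \emph{copy} of $m^C$ for every $C\ni v$ for which $v$ is active;
\item if $v\in J$, the \emph{readings} $(m^C_v,C\in\B)$.
\end{itemize}
The set of possible labels at $v$ is defined by letting each copy range over $M$ and the readings over the vectors in $(\Z/q\Z)^\B$ with sum zero. This set depends on $y_v$ only.

\emph{Factorization.}
Given $y\in T$, a configuration of labels can occur if and only if it passes the following checks. Each copy at a non-root node equals the corresponding copy at its parent. For $v\in J$ and $C\in\B$, the reading of $v$ for $C$ equals the $v$-th coordinate of the copy for $C$ at $u(v,C)$. By the two facts above, all the copies referred to are present. For $y\notin T$, we declare a check failed if a copy is missing. Each check involves one node or two adjacent nodes.

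Let $\rho$ be the number of $C\in\B$ whose root is active for $C$. A configuration that passes the checks has conditional probability
\begin{equation}
\label{eq:labelprob}
|M|^{-\rho}\,q^{|J|}\,q^{-\ind\{y_K=a\}}.
\end{equation}
Indeed, if $J\ne\varnothing$, then $\rho=|\B|$ and the labels determine all shares, so \eqref{eq:count} applies. If $J=\varnothing$, the shares are independent and uniform on $M$, and the labels record exactly $\rho$ of them. Note that $|M|^{-\rho}q^{|J|}$ is a product of univariate factors.

\emph{Privacy.}
Let $S\in\F$. The labels on $S$ are a function of $y_S$ and the shares. If $K\subseteq S$, then $J$ depends on $y_S$ only, and so does the law of these labels.

Otherwise put $C=C_S$. No node of $S$ holds a copy of $m^C$, because $C\cap S=\varnothing$. For $v\in J\cap S$, the reading $m_v^C$ equals $-\sum_{C'\ne C}m_v^{C'}$. So the labels on $S$ are a function of $y_S$ and $(m^{C'},C'\ne C)$. The map $\Omega_J\to M^{\B\setminus\{C\}}$ that forgets $m^C$ is a homomorphism. It is onto, since we may always take $m^C=-\sum_{C'\ne C}m^{C'}$. Hence $(m^{C'},C'\ne C)$ is uniform on $M^{\B\setminus\{C\}}$, whatever $J$ is. Again the law of the labels on $S$ depends on $y_S$ only.

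\emph{All factors together.}
Carry out this construction for every pair $(K,a)$, independently given $Y$, and let $L_v$ collect all labels of $v$. The label of $v$ for $(K,a)$ is empty unless $n(a)\le4^d\lev(y_v)$. This leaves finitely many pairs, so $L_v$ lies in a finite set determined by $v$ and $y_v$. Property (ii) follows from privacy and conditional independence.

For (i), multiply \eqref{eq:pmf} by the probabilities \eqref{eq:labelprob} and by the indicators of the checks. The product of $q_K(a)^{-\ind\{y_K=a\}}$ over $a\in T_K$ cancels $q_K(y_K)$. What remains are univariate factors, the checks and the indicator of $T$.
\end{proof}

\paragraph{\mdseries\itshape Step 3: storing the labels.}
For each node $v$, split each cell into equal sub-intervals, one for each possible label of $v$ in that cell. Given $(Y,L)$, let the $X_v$ be independent and uniform on the sub-intervals indexed by $(Y_v,L_v)$. By Lemma~\ref{lem:labels}(i), $X$ has a pairwise Lebesgue density. Both $X$ and $X^\circ$ lie in the box $Y$, whose sides are at most one. Hence $t\P(X/t\in\cdot\,)$ has the same limit $\mu/c_0$ as $t\P(X^\circ/t\in\cdot\,)$.

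Let $S\in\F$ be non-empty and different from $V$. Let $x_S$ be a point where the marginal density of $X_S$ is positive, with cells $y_S$ and labels $l_S$. Then
\[
\law(Y\mid X_S=x_S)=\law(Y\mid Y_S=y_S,L_S=l_S)=\law(Y\mid Y_S=y_S)=\law(Y\mid X^\circ_S=x_S).
\]
The middle equality is Lemma~\ref{lem:labels}(ii). The outer ones hold because the densities are constant on the respective boxes. So the conditional laws of $X_{V\setminus S}$ given $X_S=x_S$ and of $X^\circ_{V\setminus S}$ given $X^\circ_S=x_S$ can be coupled within distance one in each coordinate. The remaining points $x_S$ form a null set for $X_S$, and there we use the conditional law of $X^\circ$ as our version. After division by $t$, the $S$-regularity of $X^\circ$ passes to $X$.

Finally, replace $X$ by $c_0X$. This preserves regularity and the pairwise form of the density, and it turns the limit $\mu/c_0$ into $\mu$.
\qed

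\section{Proofs for Section~\ref{sec:pos}}
\label{app:pos}

\subsection{Proof of Theorem~\ref{thm:smooth}}

We work on the logarithmic scale $\R^V$ until the last step. For a fixed node $u$, write $x=(s,z)$ with $s=x_u$ and $z=x_{V\setminus u}$. Exponentials and logarithms of vectors are taken component-wise.

\paragraph{\mdseries\itshape Step 1: a density with the right tail.}
Let $W^0,W^1$ be bounded spectral vectors of $\mu_0,\mu_1$. Let $U$ be independent of them, with a continuous density supported in $[1,2]^V$. For $n\ge1$, the vector $\zeta_n=\ln(W^{n\bmod2}+U/n)$ has a continuous density $p_n$ supported in $[-b_n,b_n]^V$, where $b_n=O(\ln(n+1))$. Put $\rho_n(r)=(1-|\sqrt r-n|)_+$ for $r\ge0$ and $\rho_n(r)=0$ for $r<0$. For $r\ge1$, these weights sum to one, and those with odd index sum to $\alpha(e^r)$. Define
\[
g_0(x)=\prod_{v\in V}\frac1{\cosh(2x_v)},\qquad
\gamma_n(x)=\int\rho_n(r)\,e^{-r}\,p_n(x-r1_V)\,\diff r,\qquad
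g=g_0+\sum_{n\ge1}\gamma_n.
\]
The function $\gamma_n$ is continuous and is supported in $[(n-1)^2-b_n,(n+1)^2+b_n]^V$. Choose bounded open intervals $I_n$ with $\inf I_n\to\infty$ such that $Q_n=I_n^V$ contains this cube. The function $g$ is positive, continuous and integrable.

Let $h$ be bounded and continuous on $[0,\infty)^{V\setminus u}$. A change of variables gives
\[
e^s\int\gamma_n(s,z)\,h(e^{z-s})\,\diff z
=\E\bigl[\rho_n(s-\zeta_{n,u})\,e^{\zeta_{n,u}}\,h(e^{\zeta_{n,V\setminus u}-\zeta_{n,u}})\bigr].
\]
For large $s$, only indices with $|n-\sqrt s|\le2$ contribute. For these, $|\rho_n(s-\zeta_{n,u})-\rho_n(s)|\le b_n/\sqrt s\to0$. By \eqref{eq:spectral} and dominated convergence, the expectation without the factor $\rho_n$ differs from $\int h\,\diff\mu^u_{n\bmod2}$ by $o(1)$ as $n\to\infty$. Moreover, $\int g_0(s,z)\,\diff z=O(e^{-2|s|})$. It follows that
\begin{equation}
\label{eq:slice}
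e^s\int g(s,z)\,h(e^{z-s})\,\diff z
=\bigl(1-\alpha(e^s)\bigr)\int h\,\diff\mu_0^u+\alpha(e^s)\int h\,\diff\mu_1^u+o(1),\qquad s\to\infty.
\end{equation}

\paragraph{\mdseries\itshape Step 2: elementary factors.}
We have $\ln(g/g_0)=\sum_nD_n$, where
\[
D_n=\ln\frac{g_0+\gamma_1+\dots+\gamma_n}{g_0+\gamma_1+\dots+\gamma_{n-1}}
\]
is continuous with compact support in $Q_n$. By the Stone--Weierstrass theorem, $D_n$ is a uniform limit of finite sums of products $P(x)=\prod_v\sigma_v(x_v)$ with $\sigma_v\in C_c^\infty(I_n)$. For such a product, $m\ln(1+P/m)\to P$ uniformly as $m\to\infty$. Hence $D_n$ is within $2^{-n}$ of a finite sum of terms $\ln(1+P)$, with each $P$ of the form
\begin{equation}
\label{eq:elementary}
P(x)=2\cdot4^{-|E|}\prod_{v\in V}\sigma_v(x_v),\qquad\sigma_v\in C_c^\infty(I_n),\ |\sigma_v|\le1.
\end{equation}
List all these functions, with multiplicity and in order of increasing $n$, as $P_1,P_2,\dots$. Let $J_j$ be the interval $I_n$ that belongs to $P_j$, so that $\inf J_j\to\infty$. The function $\tilde g=g_0\prod_j(1+P_j)$ is positive and smooth, and $|\ln(\tilde g/g)|\le\sum_n2^{-n}\ind_{Q_n}$. So $\tilde g$ is integrable and also satisfies \eqref{eq:slice}.

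A bounded interval $J$ meets only finitely many $I_n$. This has two consequences.
\begin{enumerate}
\item[(A)] On $\{x_u\in J\}$, the ratio $\tilde g/g_0$ is bounded.
\item[(B)] If some coordinate of $x$ lies in $J$ and $|x_u|$ exceeds a bound depending on $J$, then $\tilde g(x)=g_0(x)$.
\end{enumerate}
If $\G$ is a single edge, put $f=\tilde g$ and go to Step~5. Otherwise $\G$ is $2$-connected, and we replace each factor $1+P_j$ by a pairwise one.

\paragraph{\mdseries\itshape Step 3: resonant edge factors.}
At each node $v$, choose real numbers $\beta_{v,e}$, one for each incident edge $e$, that sum to zero and of which all but one are linearly independent over $\mathbb Q$. Let $\omega_e\in\R^V$ have coordinate $\beta_{v,e}$ at each endpoint $v$ of $e$, and zero elsewhere. For $\varepsilon\in\{-1,0,1\}^E$, put $\omega_\varepsilon=\sum_e\varepsilon_e\omega_e$. The $v$-th coordinate of $\omega_\varepsilon$ vanishes if and only if $\varepsilon$ is constant on the edges at $v$. For every $u$, the graph $\G-u$ is connected and each edge has an endpoint other than $u$. Therefore
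\begin{equation}
\label{eq:nonres}
(\omega_\varepsilon)_{V\setminus u}\ne0\quad\text{for every $u\in V$ and every non-constant $\varepsilon$.}
\end{equation}

Fix $j$ and write $P_j$ as in \eqref{eq:elementary}. Let $\chi\in C_c^\infty(J_j)$ take values in $[0,1]$ and equal one on the supports of all $\sigma_v$. Assign every node to one of its incident edges. For $e=\{v,v'\}$, put
\[
\theta_e(x)=\tfrac12\,\chi(x_v)\,\chi(x_{v'})\prod_{w\text{ assigned to }e}\sigma_w(x_w).
\]
Then $|\theta_e|\le1/2$ and $2\prod_e(\theta_e/2)=P_j$. For a frequency $N_j$ to be chosen, define the positive pairwise function
\[
F_j(x)=\prod_{e\in E}\bigl(1+\theta_e(x)\cos(N_j\,\omega_e\cdot x)\bigr).
\]
Expand the cosines into exponentials. The three constant vectors $\varepsilon$ have $\omega_\varepsilon=0$ and together contribute $1+P_j$. So
\begin{equation}
\label{eq:expand}
F_j(x)=1+P_j(x)+\sum_{\varepsilon\text{ non-constant}}A_\varepsilon(x)\,e^{\mathrm iN_j\,\omega_\varepsilon\cdot x},
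\qquad A_\varepsilon=\prod_{e:\,\varepsilon_e\ne0}\frac{\theta_e}2.
\end{equation}

\paragraph{\mdseries\itshape Step 4: choosing the frequencies.}
Put $f_0=\tilde g$ and $f_j=f_{j-1}F_j/(1+P_j)$. Each ratio $f_j/\tilde g$ is bounded by a constant that does not depend on the frequencies. Let $\mathcal H$ be the set of $1$-Lipschitz functions from $\R^{V\setminus u}$ to $[0,1]$. We claim that $N_1,N_2,\dots$ can be chosen successively so that
\begin{equation}
\label{eq:hybrid}
\Bigl|\int(f_j-f_{j-1})(s,z)\,H(z)\,\diff z\Bigr|\le2^{-j}e^{-3|s|/2},
\qquad u\in V,\ s\in\R,\ H\in\mathcal H.
\end{equation}

The difference $f_j-f_{j-1}$ vanishes unless some coordinate lies in $J_j$. By (B), for large $|s|$ its absolute value is at most a constant times $g_0$. The left side of \eqref{eq:hybrid} is then $O(e^{-2|s|})$. So \eqref{eq:hybrid} holds for $|s|\ge s_j$, where $s_j$ does not depend on $N_j$.

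For $|s|\le s_j$ we use \eqref{eq:expand}. Up to factors of modulus one, the integral is a finite sum of Fourier transforms of the functions
\[
z\mapsto\frac{f_{j-1}A_\varepsilon}{1+P_j}(s,z)\,H(z),\qquad|s|\le s_j,\ H\in\mathcal H,
\]
evaluated at $N_j(\omega_\varepsilon)_{V\setminus u}$. These functions do not involve $N_j$. They are equicontinuous on compact sets and, by (A), have a common integrable bound. They thus form a relatively compact subset of $L^1$, on which the Riemann--Lebesgue lemma holds uniformly. By \eqref{eq:nonres}, any sufficiently large $N_j$ gives \eqref{eq:hybrid}. This proves the claim.

Now put $f=g_0\prod_jF_j$. On each compact set, $f=f_j$ for all large $j$. So $f$ is positive and smooth, and it is pairwise by construction. Summing \eqref{eq:hybrid} over $j$ gives
\begin{equation}
\label{eq:final}
\Bigl|\int f(s,z)H(z)\,\diff z-\int\tilde g(s,z)H(z)\,\diff z\Bigr|\le e^{-3|s|/2}
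\end{equation}
for all $H\in\mathcal H$ with compact support. A general $H\in\mathcal H$ is the increasing limit of the functions $\min\{H(z),(R-\|z\|)_+\}$ as $R\to\infty$, and these belong to $\mathcal H$. By monotone convergence, \eqref{eq:final} holds on all of $\mathcal H$.

Taking $H=1$ shows that $f$ and all its slices $f(s,\cdot\,)$ are integrable. If $h\ge0$ is continuously differentiable with compact support in $[0,\infty)^{V\setminus u}$, then $z\mapsto h(e^{z-s})$ is bounded and Lipschitz, uniformly in $s$. Hence $f$ satisfies \eqref{eq:slice} for such $h$ and for $h=1$.

\paragraph{\mdseries\itshape Step 5: the margins.}
Let $\xi$ have density $f/c_0$, where $c_0=\int f$. By \eqref{eq:slice} with $h=1$, the density of $\xi_u$ is asymptotic to $e^{-s}/c_0$ as $s\to\infty$. Let $s_n\to\infty$ with $\alpha(e^{s_n})\to\alpha$. The other test functions give
\begin{equation}
\label{eq:xi}
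\law\bigl(e^{\xi_{V\setminus u}-s_n}\mid\xi_u=s_n\bigr)\dto(1-\alpha)\mu_0^u+\alpha\mu_1^u,
\end{equation}
since vague convergence of probability measures to a probability measure is weak convergence.

For $s$ in a compact interval, only finitely many of the factors defining $f$ depend on $s$. These are bounded away from zero and have bounded derivatives of every order. Thus $|\partial_s^kf(s,z)|\le C_kf(s_0,z)$ for a fixed $s_0$ in the interval. Differentiation under the integral shows that the density of $\xi_u$ is smooth, and it is positive.

It follows that $\tau_v(s)=-1/\ln\P(\xi_v\le s)$ is a smooth increasing diffeomorphism from $\R$ onto $(0,\infty)$, with $\tau_v(s)\sim c_0e^s$ as $s\to\infty$. The field $X_v=\tau_v(\xi_v)$ has unit-Fr\'echet margins and a positive smooth pairwise density. By monotonicity, $\tau_v(s+r)/\tau_u(s)-e^r\to0$ as $s\to\infty$, uniformly for $r$ bounded from above. Also $\alpha(\tau_u(s))-\alpha(e^s)\to0$. So \eqref{eq:xi} with $s_n=\tau_u^{-1}(t_n)$ yields the stated convergence.
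\qed

\subsection{Proof of Proposition~\ref{prop:rigid}}

Since $\G$ has no triangles, the Hammersley--Clifford theorem gives $f=\prod_{e\in E}\psi_e$ with positive continuous edge factors. Let $j\ne i$ be non-adjacent to $i$. For $r=1,2$, put $D_r=V\setminus(\{i\}\cup N_r)$. Then $j\in D_1\cap D_2$, $N_2\subseteq D_1$ and $N_1\subseteq D_2$.

Fix $p_1,p_2\in(0,\infty)$. Let $M_t$ be the measure on $(0,\infty)^{V\setminus i}$ with density proportional to
\[
z\mapsto\prod_{v\in N_1}\psi_{iv}(tp_2,tz_v)\prod_{v\in N_2}\psi_{iv}(tp_1,tz_v)\prod_{e\not\ni i}\psi_e(tz_e),
\]
normalized by $M_t([1,2]^{V\setminus i})=1$. For fixed $z_{N_r}$, this density is proportional to $f(tp_r,tz)$ as a function of $z_{D_r}$. Therefore
\[
M_t(\diff z)=m_{r,t}(\diff z_{N_r})\,\kappa_{r,t}(z_{N_r};\diff z_{D_r}),\qquad r=1,2,
\]
where $m_{r,t}$ is a margin of $M_t$, and $\kappa_{r,t}$ is the law of $X_{D_r}/t$ given $X_i=tp_r$ and $X_{N_r}=tz_{N_r}$. If $N_r$ is empty, $m_{r,t}$ is a constant.

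Let $I\supseteq[1,2]$ be a compact interval in $(0,\infty)$. By \eqref{eq:regular} and compactness, there is $c>0$ such that $\kappa_{r,t}(z_{N_r};[1,2]^{D_r})\ge c$ for $r=1,2$, all $z_{N_r}\in I^{N_r}$ and all large $t$. Using the two disintegrations in turn, we find
\[
m_{1,t}(I^{N_1})\le c^{-1}M_t\bigl(I^{N_1}\times[1,2]^{D_1}\bigr)\le c^{-1}m_{2,t}\bigl([1,2]^{N_2}\bigr)\le c^{-2}M_t\bigl([1,2]^{V\setminus i}\bigr)=c^{-2}.
\]
The same bound holds for $m_{2,t}(I^{N_2})$. Along some sequence $t\to\infty$, both $m_{r,t}$ thus converge vaguely to Radon measures $m_r$.

Let $h$ be continuous with compact support in $(0,\infty)^{V\setminus i}$. By \eqref{eq:regular}, the integral of $h$ against $\kappa_{r,t}(z_{N_r};\cdot\,)$ converges, uniformly in $z_{N_r}$, to its integral against $\lambda(\,\cdot\mid p_r,z_{N_r})$. The latter is continuous in $z_{N_r}$. Hence $M_t$ converges vaguely along the sequence to a measure $M$ with two representations,
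\[
M(\diff z)=m_r(\diff z_{N_r})\,\lambda(\diff z_{D_r}\mid p_r,z_{N_r}),\qquad r=1,2.
\]
This measure is non-zero, because the compact set $[1,2]^{V\setminus i}$ has mass at least one. Its support equals $\operatorname{supp}(m_r)\times(0,\infty)^{D_r}$ for both $r$. Since $N_1\cap N_2=\varnothing$, the support is all of $(0,\infty)^{V\setminus i}$.

As $j\in D_r$, the measure $M(\diff z)/\lambda(p_r,z)$ has the form $\pi_r(\diff z_{V\setminus\{i,j\}})\,\diff z_j$, with $\pi_r$ a Radon measure of full support. The continuous function $R(z)=\lambda(p_1,z)/\lambda(p_2,z)$ is a density of the measure with $r=2$ with respect to the one with $r=1$. So the average of $R$ over $z_j$ in any compact interval is a density of $\pi_2$ with respect to $\pi_1$. Two such averages agree $\pi_1$-almost everywhere, and hence everywhere by continuity. Thus $R$ does not depend on $z_j$. Taking $p_1=x_i$ and $p_2=1$ gives \eqref{eq:pairwise}.

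In case (i), let each $N_r$ consist of one neighbour of $i$. In case (ii), split the neighbours of $i$ into two sets of at most $k-1$ nodes.
\qed

\end{document}
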